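# HOPF FORMULAS OF OPTIMAL ORDER FOR NONSMOOTH FULLY CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dualizing kernel of Rockafellar and Wolenski extends Hopf's formula to time-independent Hamiltonians $H(x,y)$ that are concave in $x$ and convex in $y$, but the kernel is explicit only in special cases. We show that a saddle formula containing $N$ copies of $H$, the one given by Gauss collocation, reproduces it to second order without any smoothness of the data or the solutions. If $H$ is globally Lipschitz continuous, with constants $b$ in $x$ and $a$ in $y$, the error at time $\tau$ is at most $7ab\tau^2/N^2$ in every dimension. In the worst case over this class, no formula that depends on $H$ only near $N$ points is better by more than a constant factor, and no fixed Runge-Kutta method on a prescribed mesh attains second order.

The order $N^{-2}$ persists for value functions under the general Rockafellar-Wolenski assumptions, also with convex state constraints, in the interior of the set reached by strictly feasible arcs. Without convexity in the state, Gauss collocation approximates the reachable sets of bounded, Lipschitz continuous, convex-valued differential inclusions to first order. The proofs rest on an exact commutation formula for a positive polynomial averaging operator.

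**Keywords.** Convex value functions, dualizing kernels, Hopf formulas, pseudospectral methods, state constraints, error bounds, optimal control.

**AMS subject classification.** Primary: 49M25. Secondary: 49L25, 49N15, 41A36.

## 1. Introduction

One purpose of a representation formula in Hamilton-Jacobi theory is to replace minimization over arcs by optimization in finitely many variables. The function to be represented is
$$V(\tau,\xi):=\inf\Big\{g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi,\ x(t)\in X\text{ for all }t\Big\},\tag{1.1}$$
where the arcs $x:[0,\tau]\to\mathbb R^n$ are absolutely continuous, and $g$ and $L$ may take the value $\infty$. The Hamiltonian is
$$H(x,y):=\sup_v\{\langle v,y\rangle-L(x,v)\}.$$
The problem is *fully convex* if $g$ and the closed set $X$ are convex and $L$ is convex in $(x,v)$ jointly. We take $X=\mathbb R^n$ unless state constraints are mentioned.

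For fully convex problems satisfying mild growth conditions, Rockafellar and Wolenski [1], [2] proved that
$$V(\tau,\xi)=\sup_\eta\{K(\tau,\xi,\eta)-g^*(\eta)\},\tag{1.2}$$
where the *dualizing kernel* $K(\cdot,\cdot,\eta)$ is the value function for the initial cost $\langle\cdot,\eta\rangle$. When $H$ does not depend on $x$, the kernel is $\langle\xi,\eta\rangle-\tau H(\eta)$, and (1.2) is Hopf's formula [3]. In general $K$ is itself defined by a problem over arcs. The paper [1] closes by asking how explicit $K$ can be made, with explicitness understood in a computational sense.

We take up a quantitative form of that question. How many copies of $H$ must a finite-dimensional formula contain in order to give $K$ within $\delta$? For Lipschitz continuous Hamiltonians the answer turns out to be of order $\tau\sqrt{ab/\delta}$, whatever the dimension. The formula that achieves it comes from the Gauss pseudospectral method [4], which uses a single polynomial on the whole interval and replaces the integral by Gauss quadrature. This may be unexpected, since optimal velocities can jump or chatter, adjoint arcs can jump at state constraints, and polynomials approximate such functions poorly.

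First-order bounds for Euler-type schemes are available in great generality; see Dontchev and Farkhi [5], Sandberg and Szepessy [6], and Sandberg [7]. The closest earlier results are those of Veliov, who obtained second order for strongly convex differential inclusions [8] and, with no regularity of the optimal controls, for linear systems [9] and certain control-affine systems [10]. These depend on special structure and smoothness in the state, and they do not include state constraints. Dontchev, Hager and Veliov [11] obtained second order from coercivity and regularity of the optimal control. Dontchev and Hager [12] analyzed Euler's method under regular state constraints.

For Gauss collocation, Hager et al. [13] proved a local convergence rate under control constraints, assuming strong convexity and two square-integrable derivatives of the state and costate. Kang, Gong and Ross [14] proved convergence of a related method for feedback linearizable systems with discontinuous controls. We know of no earlier second-order bound, for any scheme, that covers general nonsmooth convex Lagrangians.

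The idea is to estimate costs directly, without first estimating the distance between solutions. Since $L$ is convex and independent of time, averaging the pair $(x,\dot x)$ in time cannot raise its cost, and a suitable average is a polynomial. The only loss arises because the averaged velocity is not quite the derivative of the averaged state. We compute this defect exactly and find that it has order $N^{-2}$, although a Lipschitz arc may be moved by an amount of order $N^{-1}$. Positive polynomial kernels of the kind we use go back to Jackson and, on the sphere, to Newman and Shapiro [15]. They also underlie quadratic rates for sum-of-squares relaxations [16].

The two main theorems are stated in §2. The averaging operator is constructed in §3, where the first theorem is proved. The second is proved in §4. Lower bounds follow in §5, and nonconvex dynamics are treated in §6.

## 2. Finite Envelope Formulas

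Fix $\tau>0$ and $N\ge1$. Let $\mathcal P_N$ be the space of $\mathbb R^n$-valued polynomials of degree at most $N$, and let $B$ be the closed unit ball. Let $t_1,\dots,t_N$ be the Gauss nodes in $(0,\tau)$ and $w_i>0$ their weights, so that $\sum_iw_if(t_i)=\int_0^\tau f$ for polynomials $f$ of degree at most $2N-1$. In particular,
$$\sum_iw_i\big[\langle\dot x(t_i),y(t_i)\rangle+\langle x(t_i),\dot y(t_i)\rangle\big]=\langle x(\tau),y(\tau)\rangle-\langle x(0),y(0)\rangle\quad\text{for }x,y\in\mathcal P_N.\tag{2.1}$$
Put
$$I(x):=\int_0^\tau L(x,\dot x)\,dt,\qquad I_N(x):=\sum_iw_iL(x(t_i),\dot x(t_i)),$$
and let $J(x):=g(x(0))+I(x)$ and $J_N(x):=g(x(0))+I_N(x)$.

The *fundamental kernel* $E(\tau,\xi',\xi)$ is the infimum of $I$ over arcs from $\xi'$ to $\xi$. Let $E_N(\tau,\xi',\xi)$ be the infimum of $I_N$ over the members of $\mathcal P_N$ with those endpoints. The counterparts of $K$ and $V$ are
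$$K_N(\tau,\xi,\eta):=\inf_{\xi'}\{\langle\xi',\eta\rangle+E_N(\tau,\xi',\xi)\},$$
$$V_N(\tau,\xi):=\inf\{J_N(x)\mid x\in\mathcal P_N,\ x(\tau)=\xi,\ x(t_i)\in X\text{ for all }i\}.\tag{2.2}$$

To express $K_N$ through $H$, let $\ell_j$ be the scalar polynomial of degree $N$ that equals $1$ at $t_j$ and vanishes at $\tau$ and at the other nodes. The numbers $d_{ij}:=w_i\dot\ell_j(t_i)$ depend only on $N$. Writing $x=\xi+\sum_j(x_j-\xi)\ell_j$ and using $L(x,\cdot)=H(x,\cdot)^*$, we get
$$K_N(\tau,\xi,\eta)=\inf_{x_1,\dots,x_N}\ \sup_{y_1,\dots,y_N}\Big\{\langle\xi,\eta\rangle+\sum_{i,j}d_{ij}\langle x_j-\xi,y_i-\eta\rangle-\sum_iw_iH(x_i,y_i)\Big\}.\tag{2.3}$$
This is a convex-concave saddle problem. For a state-independent Hamiltonian it gives Hopf's kernel exactly, by Jensen's inequality.

For $a,b>0$, let $\mathcal H(a,b)$ be the class of finite functions $H(x,y)$ that are concave in $x$, convex in $y$, and satisfy
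$$|H(x,y)-H(x',y')|\le b|x-x'|+a|y-y'|.$$

**Theorem 2.1** (uniform error bound). *Let $H\in\mathcal H(a,b)$ and $L(x,\cdot)=H(x,\cdot)^*$. For every $\tau>0$ and $N\ge1$, the kernels $E$ and $E_N$ are finite at the same points, and there*
$$|E_N(\tau,\xi',\xi)-E(\tau,\xi',\xi)|\le\frac{7ab\tau^2}{N^2}.$$
*The same bound holds everywhere for $|K_N-K|$. If $g$ is proper, lower semicontinuous (lsc) and convex, and $X=\mathbb R^n$, then*
$$V(\tau,\xi)-\frac{7ab\tau^2}{N^2}\le\sup_\eta\{K_N(\tau,\xi,\eta)-g^*(\eta)\}\le V(\tau,\xi)+\frac{7ab\tau^2}{N^2}.$$

In that theorem the set of admissible velocities is the same at every state. The next one allows all the problems of [1], with state constraints in addition.

**Basic Assumptions (A).**

- (A0) $g$ is proper, lsc and convex.
- (A1) $L$ is proper, lsc and convex.
- (A2) For some constant $\rho_0$, every $x$ admits a $v$ with $L(x,v)<\infty$ and $|v|\le\rho_0(1+|x|)$.
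- (A3) $L(x,v)\ge\theta\big((|v|-\alpha|x|)_+\big)-\beta|x|$ for constants $\alpha,\beta\ge0$ and a proper nondecreasing function $\theta$ with $\theta(s)/s\to\infty$ as $s\to\infty$.

Three consequences of (A) will be used. The Hamiltonian is finite and locally Lipschitz continuous [1; Proposition 2.2]. Every point is the initial point of an arc with $I<\infty$ [1; Proposition 2.4]. The dual Lagrangian $\tilde L(y,w):=L^*(w,y)$ also satisfies (A1)–(A3) [2; Proposition 3.5].

Define the convex set
$$D:=\{x(\tau)\mid J(x)<\infty,\ x(t)\in\operatorname{int}X\text{ for all }t\in[0,\tau]\}.$$
Without state constraints, $D$ is the effective domain of $V(\tau,\cdot)$.

**Theorem 2.2** (second order under constraints). *Assume (A), let $X$ be closed and convex, and fix $\tau>0$. For each compact subset of $\operatorname{int}D$ there are constants $C$ and $N_0$ such that*
$$|V_N(\tau,\xi)-V(\tau,\xi)|\le C/N^2$$
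*for all $\xi$ in that subset and all $N\ge N_0$. This remains true if the constraint $x(t)\in X$ in (2.2) is imposed for all $t\in[0,\tau]$.*

**Example 2.3** (linear systems). *Theorem 2.2 applies to the dynamics $\dot x=Ax+A'u$ with running cost $G(x)+F(u)$, where $G$ is finite and convex, and $F$ is proper, lsc, convex and superlinear.*

**Detail.** Conditions (A1)–(A3) are verified in [1; Example 2.3] and the discussion following it. The function $F$ may be the indicator of a compact convex set, so bang-bang, singular and chattering solutions are included. Nothing is assumed about the order of the state constraints or the number of contacts with them. □

## 3. Polynomial Averaging

For a continuous kernel $k$ on $[0,\tau]^2$, write $Mf(t):=\int_0^\tau k(t,s)f(s)\,ds$ for a function $f$, and $M\mu(t):=\int_{[0,\tau]}k(t,s)\,d\mu(s)$ for a measure $\mu$. The failure of $M$ to commute with integration is described by
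$$c(t,s):=\int_0^tk(r,s)\,dr-\int_s^\tau k(t,r)\,dr.\tag{3.1}$$

**Proposition 3.1** (averaging kernel). *For each $N$ there are a number $\varepsilon\le7/N^2$ and symmetric polynomials $k(t,s)$ and $h(t,s)$, of degree at most $N-1$ in each variable and nonnegative on $[0,\tau]^2$, such that*
$$\int_0^\tau k(t,s)\,ds=1,\qquad\int_0^\tau h(t,s)\,ds=\tau\varepsilon,\qquad|c|\le\min\{1,h\}\ \text{ on }[0,\tau]^2.\tag{3.2}$$
*The Legendre polynomials of $[0,\tau]$ are eigenfunctions of $M$, and the eigenvalues satisfy*
$$0\le1-\lambda_j\le\varepsilon j(j+1).\tag{3.3}$$

**Proof.** We work first on $[-1,1]$, with the Legendre polynomials $P_j$ normalized by $P_j(1)=1$. For a polynomial $f$, set
$$k_f(t,s):=\sum_j\big(j+\tfrac12\big)\Big(\int_{-1}^1fP_j\Big)P_j(t)P_j(s).$$
The classical product formula for $P_j$ gives
$$k_f(t,s)=\frac1\pi\int_0^\pi f\big(ts+\sqrt{1-t^2}\sqrt{1-s^2}\cos\phi\big)\,d\phi.$$
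Hence $k_f\ge0$ whenever $f\ge0$ on $[-1,1]$. The operator with kernel $k_f$ multiplies $P_j$ by $\int fP_j$.

Let $\kappa$ be a polynomial of degree at most $N-1$ that is nonnegative on $[-1,1]$ and has integral $1$. Then
$$q(u):=\frac1{1+u}\int_{-1}^u\kappa$$
is also a nonnegative polynomial of degree at most $N-1$. Take $k=k_\kappa$, and put $\lambda_j=\int\kappa P_j$, $q_j=\int qP_j$ and $\varepsilon=q_0$.

We have $\kappa=((1+u)q)'$ and $(1+u)(P_{j+1}'-P_j')=(j+1)(P_j+P_{j+1})$. An integration by parts, in which the boundary terms vanish, therefore yields
$$\lambda_j-\lambda_{j+1}=(j+1)(q_j+q_{j+1}).\tag{3.4}$$
Since $\lambda_0=1$, $|\lambda_j|\le1$ and $|q_j|\le\varepsilon$, this proves (3.3).

We claim that
$$c(t,s)=(t+s)\,k_q(t,s).\tag{3.5}$$
Let $S$ denote integration from $-1$, $T$ multiplication by $t$, and $Q$ the operator with kernel $k_q$. The two sides of (3.5) are the kernels of $SM-MS$ and $TQ+QT$. For $j\ge1$ we have
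$$SP_j=\frac{P_{j+1}-P_{j-1}}{2j+1},\qquad TP_j=\frac{(j+1)P_{j+1}+jP_{j-1}}{2j+1},$$
and consequently
$$\begin{aligned}(2j+1)(SM-MS)P_j&=(\lambda_j-\lambda_{j+1})P_{j+1}+(\lambda_{j-1}-\lambda_j)P_{j-1},\\(2j+1)(TQ+QT)P_j&=(j+1)(q_j+q_{j+1})P_{j+1}+j(q_{j-1}+q_j)P_{j-1}.\end{aligned}$$
These agree by (3.4). For $j=0$ the two operators give $(\lambda_0-\lambda_1)P_1$ and $(q_0+q_1)P_1$, which agree as well. This proves (3.5), so $|c|\le h:=2k_q$. Also $|c|\le1$, because both integrals defining $c$ lie in $[0,1]$.

It remains to choose $\kappa$. For $N\le7$, take $\kappa(u)=N2^{-N}(1+u)^{N-1}$, which gives $\varepsilon=1/N\le7/N^2$.

For $N\ge8$, let $m=\lfloor N/2\rfloor$, let $u_0=\cos\phi_0$ be the largest zero of $P_m$, and put $f(u)=P_m(u)/(u-u_0)$. Take $\kappa$ proportional to $(1+u)f(u)^2$, which has degree $2m-1\le N-1$. Orthogonality gives $\int(u-u_0)f^2=0$. Hence
$$\varepsilon=\int\kappa(u)\log\frac2{1+u}\,du\le\frac{\int(1-u)f^2}{\int(1+u)f^2}=\frac{1-u_0}{1+u_0}=\tan^2\frac{\phi_0}2.$$
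By Szegő's inequality [17], $\phi_0<j_0/(m+\frac12)\le2j_0/N$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function of order zero. Since $\tan(j_0/N)\le(8/N)\tan(j_0/8)<2.5/N$, we obtain $\varepsilon<7/N^2$.

Finally, transfer $k$ and $h$ affinely to $[0,\tau]^2$ and multiply $k$ by $2/\tau$. □

From now on $k$, $h$ and $\varepsilon$ are as in Proposition 3.1. Gauss quadrature is exact for these kernels, so
$$\sum_iw_ik(t_i,s)=1,\qquad\sum_iw_ih(t_i,s)=\tau\varepsilon\qquad\text{for all }s.\tag{3.6}$$
To a function $x(t)=x_0+\mu([0,t])$, where $\mu$ is an $\mathbb R^n$-valued measure, we associate the polynomial
$$\hat x(t):=x_0+\int_0^tM\mu(r)\,dr.$$
Then $\hat x\in\mathcal P_N$, and Fubini's theorem gives
$$\hat x(0)=x_0,\qquad\hat x(\tau)=x(\tau),\qquad\hat x(t)-Mx(t)=\int_{[0,\tau]}c(t,s)\,d\mu(s).\tag{3.7}$$
For an arc, $d\mu=\dot x\,dt$, so $\hat x$ has the same endpoints as $x$ and has derivative $M\dot x$.

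**Proof of Theorem 2.1.** The function $L$ is lsc and jointly convex. It equals $\infty$ when $|v|>a$, and it satisfies $L(x',v)\le L(x,v)+b|x'-x|$.

Let $x$ be an arc with $I(x)<\infty$. Then $|\dot x|\le a$ almost everywhere, so $|\hat x-Mx|\le a\tau\varepsilon$ by (3.2) and (3.7). By Jensen's inequality,
$$L(\hat x(t),\dot{\hat x}(t))\le L(Mx(t),M\dot x(t))+ab\tau\varepsilon\le\int_0^\tau k(t,s)L(x(s),\dot x(s))\,ds+ab\tau\varepsilon.$$
Summing over the nodes with the weights $w_i$ and using (3.6), we get
$$I_N(\hat x)\le I(x)+ab\tau^2\varepsilon.\tag{3.8}$$

Now let $x\in\mathcal P_N$. As functions of $s$, the products $k(t,s)x(s)$, $k(t,s)\dot x(s)$ and $c(t,s)\dot x(s)$ have degree at most $2N-1$. Therefore
$$\begin{aligned}(Mx(t),M\dot x(t))&=\sum_iw_ik(t,t_i)\,(x(t_i),\dot x(t_i)),\\\hat x(t)-Mx(t)&=\sum_iw_ic(t,t_i)\,\dot x(t_i),\end{aligned}\tag{3.9}$$
and the first sum is a convex combination. If $I_N(x)<\infty$, then $|\dot x(t_i)|\le a$ for every $i$, so again $|\hat x-Mx|\le a\tau\varepsilon$. Thus
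$$L(\hat x(t),\dot{\hat x}(t))\le\sum_iw_ik(t,t_i)L(x(t_i),\dot x(t_i))+ab\tau\varepsilon.$$
Integration gives
$$I(\hat x)\le I_N(x)+ab\tau^2\varepsilon.\tag{3.10}$$

Because endpoints are preserved, (3.8) and (3.10) prove the assertion about $E_N$. The bound for $K_N$ follows on adding $\langle\xi',\eta\rangle$ and minimizing in $\xi'$. Hamiltonians in $\mathcal H(a,b)$ satisfy the conditions of [1; Proposition 2.2], so (1.2) holds by [1; Theorem 2.5], and this gives the last assertion. □

The proof also supplies nearly optimal arcs. If $x$ solves the finite problem defining $E_N$, then $\hat x$ obeys the velocity constraints at every time and is optimal in the original problem to within $14ab\tau^2/N^2$.

We record two consequences of (3.3) for later use.

**Lemma 3.2** (size of the averaging). *If $x$ is Lipschitz continuous, then*
$$\max_t|Mx(t)-x(t)|\le\frac{C\tau}N\operatorname{ess\,sup}|\dot x|,\qquad\int_0^\tau|x|^2-\int_0^\tau|Mx|^2\le\frac{\varepsilon\tau^2}2\int_0^\tau|\dot x|^2,$$
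*where $C$ is an absolute constant.*

**Proof.** Applying (3.3) with $j\le2$ to the quadratic $s\mapsto(s-t)^2$ shows that $\int k(t,s)(s-t)^2ds$ is at most a constant times $\varepsilon\tau^2$. The first bound then follows from the Cauchy-Schwarz inequality.

For the second, let $x_j$ be the coefficients of $x$ in the orthonormal Legendre basis. Since $1-\lambda_j^2\le2(1-\lambda_j)$, the left side is at most $2\varepsilon\sum_jj(j+1)|x_j|^2$. By Legendre's differential equation, this equals $2\varepsilon\int_0^\tau t(\tau-t)|\dot x|^2dt$. □

## 4. State-Dependent Constraints and Duality

Under (A), the small displacement from $Mx$ to $\hat x$ can make $L$ infinite, so it has to be corrected. We do this for a primal arc and for a dual arc, and then apply (2.1). For a function $f$ defined at the nodes, put
$$\|f\|_1:=\sum_iw_i|f(t_i)|,\qquad\|f\|_2:=\Big(\sum_iw_i|f(t_i)|^2\Big)^{1/2}.$$
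The letter $C$ denotes constants independent of $N$.

If $p\in\mathcal P_N$ vanishes at $0$ or at $\tau$, then
$$\max_t|p(t)|\le\sqrt\tau\,\|\dot p\|_2,\qquad\|p\|_2\le\sqrt\tau\,\|\dot p\|_1.\tag{4.1}$$
The first inequality holds because $\|\dot p\|_2^2=\int|\dot p|^2$. For the second, take $z\in\mathcal P_N$ vanishing at the other endpoint, with $\dot z(t_i)=p(t_i)$. By (2.1) and the first inequality,
$$\|p\|_2^2\le\|\dot p\|_1\max|z|\le\sqrt\tau\,\|\dot p\|_1\|p\|_2.$$

**Lemma 4.1** (Gronwall inequality at the nodes). *For every $\Lambda>0$ there are $C$ and $N_0$ with the following property. If $N\ge N_0$, if $p\in\mathcal P_N$ vanishes at $0$ or at $\tau$, and if*
$$|\dot p(t_i)|\le\Lambda|p(t_i)|+r(t_i)\quad\text{for all }i$$
*with $r\ge0$, then $\|\dot p\|_1\le C\|r\|_1$ and $\max_t|p(t)|\le C\|r\|_2$.*

**Proof.** By symmetry we may assume $p(0)=0$. If the first conclusion fails, there is a sequence with $N\to\infty$, $\|\dot p\|_1=1$ and $\|r\|_1\to0$. Write $p=p_1+p_2$, where $p_1,p_2\in\mathcal P_N$ vanish at $0$ and
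$$|\dot p_1(t_i)|\le r(t_i),\qquad|\dot p_2(t_i)|\le\Lambda|p(t_i)|.$$
By (4.1), $\|p_1\|_2\to0$ and $\|\dot p_2\|_2\le\Lambda\sqrt\tau$. Along a subsequence, $p_2$ converges uniformly to an arc $z$ with $z(0)=0$, and $\dot p_2\to\dot z$ weakly in $L^2$.

For a fixed vector polynomial $\psi$ and large $N$,
$$\int_0^\tau\langle\dot p_2,\psi\rangle=\sum_iw_i\langle\dot p_2(t_i),\psi(t_i)\rangle\le\Lambda\sum_iw_i|p(t_i)|\,|\psi(t_i)|.$$
Gauss quadrature converges for continuous functions, so in the limit $\int\langle\dot z,\psi\rangle\le\Lambda\int|z||\psi|$. By density, $|\dot z|\le\Lambda|z|$ almost everywhere, and hence $z=0$. But then $\|\dot p\|_1\le\Lambda\|p\|_1+\|r\|_1\to0$, a contradiction.

The second conclusion follows from the first and (4.1), since
$$\|\dot p\|_2\le\Lambda\sqrt\tau\,\|\dot p\|_1+\|r\|_2\le C\|r\|_2.\qquad\square$$

The measure $\nu$ in the next statement will be the multiplier for the state constraint. Its total variation is denoted by $|\nu|$.

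**Proposition 4.2** (polynomials of nearly equal cost). *Let $L$ satisfy (A1) and (A2), and let $R>0$. There are $C$ and $N_0$ with the following property. Suppose that*
$$x(t)=x_0+\int_0^tv(s)\,ds+\nu([0,t]),\qquad|x_0|,\ \operatorname{ess\,sup}|v|,\ |\nu|\le R,$$
*and that $\int_0^\tau L(x,v)\,dt<\infty$. Then for each $N\ge N_0$ there is $z\in\mathcal P_N$ with $z(0)=x_0$, $|z(\tau)-x(\tau)|\le C/N^2$, and*
$$\sum_iw_iL\big(z(t_i),\dot z(t_i)-M\nu(t_i)\big)\le\int_0^\tau L(x,v)\,dt+C/N^2.$$
*If $\nu=0$, then also $\max_t|z(t)-Mx(t)|\le C/N^2$.*

**Proof.** Put $\bar x_i=Mx(t_i)$, $\bar v_i=Mv(t_i)$, $e=\hat x-Mx$ and $\rho=R(\tau+2)$. Then $|\bar x_i|\le\rho$ and $|\bar v_i|\le R$. From (3.2), (3.6) and (3.7) we obtain
$$\max|e|\le\rho,\qquad\|e\|_1\le\rho\tau\varepsilon,\qquad\text{and hence}\quad\|e\|_2\le C/N.$$
Jensen's inequality and (3.6) give
$$\sum_iw_iL(\bar x_i,\bar v_i)\le\int_0^\tau L(x,v)\,dt.\tag{4.2}$$

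Enclose $3\rho B$ in a simplex, choose by (A2) a velocity of finite cost at each vertex, and interpolate. This produces an affine map $f$ such that $L(x',f(x'))$ is bounded above for $x'\in3\rho B$. For $0<|u|\le2\rho$, set $\sigma=|u|/(2\rho)$ and
$$\chi_i(u):=\sigma\,[f(\bar x_i+u/\sigma)-\bar v_i],$$
and let $\chi_i(0)=0$. The point $(\bar x_i+u,\bar v_i+\chi_i(u))$ is the convex combination, with weights $1-\sigma$ and $\sigma$, of $(\bar x_i,\bar v_i)$ and a point of the graph of $f$ over $3\rho B$. Since $L$ is bounded below on bounded sets, there is a $\Lambda$ depending only on $L$, $R$ and $\tau$ such that
$$|\chi_i(u)|\le\Lambda|u|,\qquad L(\bar x_i+u,\bar v_i+\chi_i(u))\le L(\bar x_i,\bar v_i)+\Lambda|u|\qquad\text{for }|u|\le2\rho.\tag{4.3}$$
Extend $\chi_i$ to $\mathbb R^n$ by composing it with the projection onto $2\rho B$. The extension is continuous and bounded, and it retains the first inequality in (4.3).

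A polynomial $p\in\mathcal P_N$ with $p(0)=0$ is parametrized linearly by the vectors $\dot p(t_i)$. Brouwer's theorem therefore gives such a $p$ with
$$\dot p(t_i)=\chi_i\big(e(t_i)+p(t_i)\big)\quad\text{for all }i.$$
By Lemma 4.1, $\|\dot p\|_1\le C/N^2$ and $\max|p|\le C\|e\|_2\le C/N$. So for large $N$ the vectors $u_i=e(t_i)+p(t_i)$ lie in $2\rho B$. Moreover $\sum_iw_i|u_i|\le C/N^2$ by (4.1).

Let $z=\hat x+p$. Then
$$z(t_i)=\bar x_i+u_i,\qquad\dot z(t_i)-M\nu(t_i)=\bar v_i+\chi_i(u_i),$$
so (4.2) and (4.3) give the cost estimate. We also have $z(0)=x_0$ and $|z(\tau)-x(\tau)|=|p(\tau)|\le\|\dot p\|_1$. If $\nu=0$, then $\max|e|\le R\tau\varepsilon$, and consequently $\max|e+p|\le C/N^2$. □

Next we need optimal arcs and multipliers with locally uniform bounds. The argument is standard and uses the following case of Rockafellar's duality theorem [18; Theorem 1]. Let $L_t$ be a convex normal integrand whose Hamiltonian is finite and integrable in $t$ for each $(x,y)$, and let $l$ be proper, lsc and convex. Suppose that the relative interior of $\operatorname{dom}l$ meets the relative interior of the set of endpoint pairs of arcs with $\int L_t(x,\dot x)\,dt<\infty$. Then
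$$\inf_x\Big\{l(x(0),x(\tau))+\int_0^\tau L_t(x,\dot x)\,dt\Big\}=-\min_p\Big\{l^*(p(0),-p(\tau))+\int_0^\tau L_t^*(\dot p,p)\,dt\Big\},\tag{4.4}$$
where $x$ and $p$ range over arcs.

For a measure $\nu$, let $\Sigma(\nu)$ be the supremum of $\int\langle z,d\nu\rangle$ over the continuous functions $z:[0,\tau]\to X$.

**Proposition 4.3** (bounded optimal pairs). *Under the assumptions of Theorem 2.2, each $\xi_0\in\operatorname{int}D$ has a neighborhood $U$ and a constant $R$ with the following property. For every $\xi\in U$ there are an optimal arc $x$ in (1.1), an arc $p$ and a measure $\nu$ such that $x,\dot x,p,\dot p$ and $|\nu|$ are bounded by $R$ and, with $y(t):=p(t)+\nu([0,t])$,*
$$V(\tau,\xi)\le\langle\xi,y(\tau)\rangle-g^*(p(0))-\int_0^\tau\tilde L(y,\dot p)\,dt-\Sigma(\nu).\tag{4.5}$$

**Proof.** For an arc $x$, put $s=(|\dot x|-\alpha|x|)_+$. Gronwall's inequality, (A0) and (A3) give
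$$\max|x|\le e^{\alpha\tau}\Big(|x(\tau)|+\int_0^\tau s\Big),\qquad J(x)\ge\int_0^\tau\theta(s)-C(1+\max|x|).\tag{4.6}$$
Upper bounds on $J(x)$ and $|x(\tau)|$ therefore bound $\max|x|$ and make the velocities uniformly integrable. By weak lower semicontinuity, the infimum in (1.1) is finite and attained for $\xi\in D$.

For continuous $u:[0,\tau]\to\mathbb R^n$, define the convex function
$$\varphi(u,\xi):=\inf\{J(x)\mid x(\tau)=\xi,\ x(t)+u(t)\in X\text{ for all }t\}.$$
Choose finitely many arcs of finite cost in $\operatorname{int}X$ whose terminal points have $\xi_0$ in the interior of their convex hull. Their convex combinations show that $\varphi$ is bounded above near $(0,\xi_0)$, where it is finite. So it is Lipschitz continuous near that point. For $\xi$ near $\xi_0$ it therefore has subgradients $(\nu,\zeta)$ at $(0,\xi)$, uniformly bounded, and by (4.6) the optimal arcs are uniformly bounded too.

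Apply the subgradient inequality at $(z-x,x(\tau))$, where $x$ is any arc and $z$ is continuous with values in $X$. Taking the supremum over $z$ gives
$$J(x)+\int\langle x,d\nu\rangle-\langle\zeta,x(\tau)\rangle\ge V(\tau,\xi)+\Sigma(\nu)-\langle\zeta,\xi\rangle.$$
With $m(t)=\nu([0,t])$, the left side is the functional on the left of (4.4) for
$$L_t(x,v)=L(x,v)-\langle m(t),v\rangle,\qquad l(x_0,x_1)=g(x_0)+\langle m(\tau)-\zeta,x_1\rangle.$$
The Hamiltonian is $H(x,y+m(t))$, which is bounded in $t$. The set of attainable endpoint pairs projects onto $\mathbb R^n$ in its first coordinate, and hence so does its relative interior. Since $\operatorname{dom}l=\operatorname{dom}g\times\mathbb R^n$, (4.4) applies. It furnishes an arc $p$ with $p(\tau)+m(\tau)=\zeta$ that satisfies (4.5).

Inequality (4.5) bounds $g^*(p(0))+\int\tilde L(p+m,\dot p)$ from above, uniformly in $\xi$. Also $m$ and $p(\tau)$ are uniformly bounded. The argument of (4.6), applied to $\tilde L$, then bounds $\max|p|$.

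Finally, for an optimal arc $x$ consider the inequalities
$$g(x(0))+g^*(p(0))\ge\langle x(0),p(0)\rangle,\qquad\Sigma(\nu)\ge\int\langle x,d\nu\rangle,$$
$$\int_0^\tau[L(x,\dot x)+\tilde L(y,\dot p)]\,dt\ge\int_0^\tau[\langle x,\dot p\rangle+\langle\dot x,y\rangle]\,dt.$$
Their right sides add up to $\langle\xi,y(\tau)\rangle$, so (4.5) forces equality in each. Thus $(\dot p,y)\in\partial L(x,\dot x)$ almost everywhere. By [19; Theorem 37.5], $\dot x$ is then a subgradient of $H(x,\cdot)$ at $y$, and $\dot p$ is a subgradient of $-H(\cdot,y)$ at $x$. The local Lipschitz continuity of $H$ bounds both. □

**Proof of Theorem 2.2.** It suffices to treat $\xi$ near a point $\xi_0\in\operatorname{int}D$. Let $x,p,\nu,y$ be as in Proposition 4.3, and let $N$ be large.

*Lower bound.* Apply Proposition 4.2 to $\tilde L$ and $y$, with $x_0=p(0)$ and $v=\dot p$, and call the resulting polynomial $y_N$. Let $x_N$ be any polynomial that is feasible in (2.2). The function $s\mapsto\sum_iw_ik(t_i,s)x_N(t_i)$ takes its values in $X$ by (3.6), so
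$$\sum_iw_i\langle x_N(t_i),M\nu(t_i)\rangle\le\Sigma(\nu).$$
Fenchel's inequality for $g$ and $L$, together with (2.1), now gives
$$J_N(x_N)\ge\langle\xi,y_N(\tau)\rangle-g^*(p(0))-\sum_iw_i\tilde L\big(y_N(t_i),\dot y_N(t_i)-M\nu(t_i)\big)-\Sigma(\nu).$$
By Proposition 4.2 and (4.5), the right side is at least $V(\tau,\xi)-C/N^2$.

*Upper bound.* Choose a simplex with vertices $\xi^0,\dots,\xi^n\in\operatorname{int}D$ that has $\xi_0$ in its interior. For small $\rho>0$ it contains $\xi_0+3\rho B$. Each $\xi^j$ is itself interior to the convex hull of finitely many points of $D$. Hence, for small $\rho$, each $\xi^j$ remains in $\operatorname{int}D$ when $X$ is replaced by
$$X':=\{x'\mid x'+2\rho B\subset X\}.$$
Proposition 4.3, applied to $X'$, provides Lipschitz arcs of finite cost that lie in $X'$ and end at the points $\xi^j$. Their averages under $M$ also lie in $X'$. Proposition 4.2 then yields uniformly bounded polynomials $z^j\in\mathcal P_N$ with
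$$J_N(z^j)\le C,\qquad z^j(t)+\rho B\subset X\ \text{ for all }t,\qquad\operatorname{conv}\{z^j(\tau)\}\supset\xi_0+2\rho B.$$

Let $|\xi-\xi_0|\le\rho$. Applied to the optimal arc $x$, Proposition 4.2 gives $z\in\mathcal P_N$ with
$$J_N(z)\le V(\tau,\xi)+C_1/N^2,\qquad|z(\tau)-\xi|\le C_1/N^2,\qquad\max|z-Mx|\le C_1/N^2,$$
where $C_1$ does not depend on $\xi$. Put $\sigma=C_1/(\rho N^2)$, which is less than $1$ for large $N$. Choose a convex combination $z^*$ of the $z^j$ with
$$z^*(\tau)=\xi-\frac{1-\sigma}\sigma\,(z(\tau)-\xi)\in\xi_0+2\rho B.$$
Then $\bar z:=(1-\sigma)z+\sigma z^*$ ends at $\xi$. Since $Mx(t)\in X$, we have for every $t$
$$\bar z(t)=(1-\sigma)Mx(t)+\sigma\Big[z^*(t)+\frac{1-\sigma}\sigma\,(z(t)-Mx(t))\Big]\in X.\tag{4.7}$$
By convexity, $J_N(\bar z)\le V(\tau,\xi)+C/N^2$.

The lower bound used the state constraint only at the nodes, while $\bar z$ satisfies it at all times. Both versions of the theorem follow. □

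**Corollary 4.4** (subgradients and trajectories). *Under the assumptions of Theorem 2.2, let $\xi\in\operatorname{int}D$ and let $N$ be large.*

(a) *For every subgradient $\eta$ of $V_N(\tau,\cdot)$ at $\xi$, there are a point $\xi'$ and a subgradient $\eta'$ of $V(\tau,\cdot)$ at $\xi'$ with $|\xi'-\xi|+|\eta'-\eta|\le C/N$.*

(b) *Suppose that $L(x,v)-\gamma|v-Ax|^2$ is convex for some $\gamma>0$ and some matrix $A$. If $x$ is the optimal arc and $x_N$ is feasible in (2.2) with $J_N(x_N)\le V_N(\tau,\xi)+N^{-2}$, then $\max_t|x_N(t)-x(t)|\le C/N$.*

**Proof.** For (a), minimize $V(\tau,\cdot)-\langle\eta,\cdot\rangle+|\cdot-\xi|^2$ over a fixed closed ball in $\operatorname{int}D$ centered at $\xi$. By Theorem 2.2, the minimizer $\xi'$ satisfies $|\xi'-\xi|^2\le C/N^2$, so it is interior to the ball. Take $\eta'=\eta-2(\xi'-\xi)$.

In (b), the convexity hypothesis makes the optimal arc unique. Put $d=x_N-\bar z$. Comparing the cost of $(x_N+\bar z)/2$ with $V_N(\tau,\xi)$ gives $\|\dot d-Ad\|_2^2\le C/N^2$. Since $d(\tau)=0$, Lemma 4.1 yields $\max|d|\le C/N$. Moreover $\max|\bar z-Mx|\le C/N^2$ by (4.7), and $\max|Mx-x|\le C/N$ by Lemma 3.2. □

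## 5. Optimality of the Order

Fix $(\tau,\xi,\eta)$, and write $K[H]$ for the value of the dualizing kernel of $H$ there. Call a function $\Phi:\mathcal H(a,b)\to\mathbb R$ an *$N$-point formula* if each $H$ has a set of at most $N$ points in $\mathbb R^n\times\mathbb R^n$ such that $\Phi(H')=\Phi(H)$ whenever $H'\in\mathcal H(a,b)$ agrees with $H$ near those points. The points may depend on $H$ in any way, so they can be located by solving an optimization problem. The definition counts copies of $H$ in a formula, and says nothing about the work of evaluating it.

The lower bound below adapts the usual adversary argument for integrating convex functions; cf. [20].

**Theorem 5.1** (optimality among $N$-point formulas). *Formula (2.3) is an $N$-point formula. Every $N$-point formula $\Phi$ satisfies*
$$\sup_{H\in\mathcal H(a,b)}|\Phi(H)-K[H]|\ge\frac{ab\tau^2}{12(N+1)^2}.$$

**Proof.** The matrix $(d_{ij})$ is invertible, because a polynomial of degree at most $N$ that vanishes at $\tau$, and whose derivative vanishes at all the nodes, is zero. The saddle point conditions for (2.3) are
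$$\sum_jd_{ij}(x_j-\xi)\in w_i\,\partial_yH(x_i,y_i),\qquad-\sum_id_{ij}(y_i-\eta)\in w_j\,\partial_x(-H)(x_j,y_j).$$
The right sides are bounded mappings with closed graphs and nonempty convex values. Kakutani's theorem therefore gives a saddle point. It remains a saddle point, with the same value, for every $H'$ that agrees with $H$ near the $N$ points $(x_i,y_i)$.

For the lower bound, take $H(x,y)=ay^1-G(x^1)$, where superscripts denote coordinates. If $G$ is convex with slopes in $[-b,b]$, then $H\in\mathcal H(a,b)$. The only admissible velocity is $(a,0,\dots,0)$, so
$$K[H]=\langle\xi,\eta\rangle-a\tau\eta^1+\frac1a\int_\Delta G,\qquad\Delta=[\xi^1-a\tau,\xi^1].$$
Let $G(s)=b(s-s_0)^2/(a\tau)$ on $\Delta$, where $s_0$ is the midpoint, and continue $G$ by its tangents outside $\Delta$.

The $x^1$-coordinates of the points assigned to $H$ cut $\Delta$ into at most $N+1$ intervals, with lengths $l_j$. On a compact subinterval of the interior of each, replace $G$ by its chord. The new Hamiltonian belongs to $\mathcal H(a,b)$ and has the same value of $\Phi$. As the subintervals fill the intervals, the increase in $K$ tends to
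$$\frac b{6a^2\tau}\sum_jl_j^3\ge\frac{ab\tau^2}{6(N+1)^2}.$$
One of the two errors is at least half of the increase. □

Next consider a fixed Runge-Kutta method, with coefficients $\alpha_{kl}$ and positive weights $\beta_k$ of sum $1$. Take $\tau=1$ and a mesh with steps $h_0,\dots,h_{m-1}$. The method approximates $K$ by the infimum $K^{\rm RK}$ of
$$\langle x_0,\eta\rangle+\sum_{j,k}h_j\beta_k\,L\Big(x_j+h_j\sum_l\alpha_{kl}v_{jl},\ v_{jk}\Big)$$
subject to $x_{j+1}=x_j+h_j\sum_k\beta_kv_{jk}$ and $x_m=\xi$. Its stability function $R$ is rational, so near $z=0$
$$\log R(z)=z+c_0z^{r+1}+O(z^{r+2})$$
for some integer $r\ge1$ and some $c_0\ne0$. The factor $r/(r+1)$ in the next result is familiar from rational approximation of semigroups with nonsmooth data [21].

**Theorem 5.2** (loss of order for Runge-Kutta methods). *For each such method there is $c_1>0$ with the following property. For every mesh of $m$ steps there are $H\in\mathcal H(1,1)$, with $n=2$, and a pair $(\xi,\eta)$ such that*
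$$K(1,\xi,\eta)-K^{\rm RK}\ge c_1\,m^{-2r/(r+1)}.$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. For a small $\delta>0$, define $\omega>0$ by $\omega^{r+1}\sum_jh_j^{r+1}=\delta$. Then $\omega h_j\le\delta^{1/(r+1)}$ for all $j$, and $\omega^{r+1}\le\delta m^r$. Let
$$L(x,v)=|x-v/(\mathrm i\omega)|\ \text{ if }|v|\le1,\qquad L(x,v)=\infty\ \text{ otherwise}.$$
This function is convex, and its Hamiltonian belongs to $\mathcal H(1,1)$.

Take $\xi=1/(2\omega)$ and $|\eta|=1/\omega$. With $y(t)=e^{\mathrm i\omega t}\eta$, every arc satisfies
$$\frac d{dt}\langle x,y\rangle=\langle\dot x-\mathrm i\omega x,y\rangle\le L(x,\dot x).$$
Therefore $K(1,\xi,\eta)\ge\langle e^{-\mathrm i\omega}\xi,\eta\rangle$.

The Runge-Kutta solution of $\dot x=\mathrm i\omega x$ that ends at $\xi$ starts at
$$x_0=\xi\prod_jR(\mathrm i\omega h_j)^{-1}=e^{-\mathrm i\omega}\xi\,\exp\Big(-c_0\,\mathrm i^{r+1}\delta\,\big[1+O(\delta^{1/(r+1)})\big]\Big).$$
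Fix $\delta$ sufficiently small, depending only on the method. Then all stage values have modulus at most $2|\xi|$, so the stage velocities have modulus at most $1$ and the running cost is zero. Furthermore $|x_0-e^{-\mathrm i\omega}\xi|\ge|c_0|\delta|\xi|/2$.

Choose $\eta$ in the direction of $e^{-\mathrm i\omega}\xi-x_0$. Then $K-K^{\rm RK}\ge|c_0|\delta/(4\omega^2)$, and the bound on $\omega$ finishes the proof. □

The worst-case order is thus at most $1$ for Euler's method, $4/3$ for the midpoint rule, and $8/5$ for the classical fourth-order method. The Hamiltonian in Theorem 5.2 depends on the mesh, so the theorem concerns uniform bounds like the one in Theorem 2.1. It does not determine the asymptotic rate for a single fixed problem.

## 6. Application to Nonconvex Dynamics

Full convexity entered the proof of Theorem 2.1 through Jensen's inequality. When it is absent, Lemma 3.2 controls the defect in that inequality. We illustrate this with differential inclusions.

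Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty compact convex values contained in $aB$, and let it be Lipschitz continuous with constant $\Lambda$. Let $\mathcal R$ be the set of points $x(\tau)$ reached by solutions of $\dot x\in F(x)$ from a given initial point $\xi'$, and let
$$\mathcal R_N:=\{x(\tau)\mid x\in\mathcal P_N,\ x(0)=\xi',\ \dot x(t_i)\in F(x(t_i))\text{ for all }i\}.$$

**Theorem 6.1** (reachable sets). *There are $C$ and $N_0$, depending only on $n,\tau,a,\Lambda$, such that the Hausdorff distance between $\mathcal R_N$ and $\mathcal R$ is at most $C/N$ for $N\ge N_0$. Suppose in addition that, for some $\gamma\ge0$, the function*
$$x\mapsto\max_{v\in F(x)}\langle v,y\rangle-\gamma|x|^2$$
*is concave for every unit vector $y$. Then the distance is at most $C/N^2$, with $C$ depending also on $\gamma$.*

**Proof.** Consider a compactly supported probability measure on the graph of $F$, with mean $(\bar x,\bar v)$ and with variance $s^2$ in its first component. Lipschitz continuity and the convexity of $F(\bar x)$ give
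$$\operatorname{dist}(\bar v,F(\bar x))\le\Lambda s.$$
Under the additional hypothesis, Jensen's inequality for the support function bounds this distance by $\gamma s^2$. Let $\delta_N$ stand for $N^{-1}$ in the first case and $N^{-2}$ in the second.

Let $x$ be either a solution of the inclusion or a polynomial occurring in the definition of $\mathcal R_N$. For each $t$, the pair $(Mx(t),M\dot x(t))$ is the mean of such a measure, by the definition of $M$ or by (3.9), respectively. Denote its variance by $s(t)^2$. In both cases $|\hat x-Mx|\le a\tau\varepsilon$. Hence the residual
$$r(t):=\operatorname{dist}\big(\dot{\hat x}(t),F(\hat x(t))\big)$$
is at most $\Lambda a\tau\varepsilon+\Lambda s(t)$, and under the additional hypothesis it is at most $\Lambda a\tau\varepsilon+\gamma s(t)^2$. In both cases also $\int|\dot x|^2\le a^2\tau$.

Suppose first that $x$ solves the inclusion. By exactness of the quadrature and Lemma 3.2,
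$$\sum_iw_is(t_i)^2=\int_0^\tau|x|^2-\int_0^\tau|Mx|^2\le C/N^2.$$
Thus $\|r\|_1\le C\delta_N$. Let $\chi_i(u)$ be the element of least norm in $F(\hat x(t_i)+u)-\dot{\hat x}(t_i)$. This function of $u$ is continuous and bounded, with $|\chi_i(u)|\le r(t_i)+\Lambda|u|$. Brouwer's theorem gives $p\in\mathcal P_N$ with $p(0)=0$ and $\dot p(t_i)=\chi_i(p(t_i))$. Then $\hat x+p$ satisfies the inclusion at the nodes. Its terminal point differs from $x(\tau)$ by at most $\|\dot p\|_1\le C\delta_N$, by Lemma 4.1.

Suppose next that $x$ is a polynomial satisfying the inclusion at the nodes. Its Legendre component of degree $N$ vanishes there, so $\sum_iw_i|x(t_i)|^2\le\int|x|^2$. Therefore
$$\int_0^\tau s(t)^2dt=\sum_iw_i|x(t_i)|^2-\int_0^\tau|Mx|^2\le C/N^2,$$
and $\int_0^\tau r\le C\delta_N$. Filippov's theorem [22] provides a solution of the inclusion that starts at $\xi'$ and ends within $e^{\Lambda\tau}\int_0^\tau r$ of $\hat x(\tau)=x(\tau)$. □

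The first bound cannot be improved uniformly over this class. In the plane, let $F(x)=\{(1,G(x^1))\}$ and $\xi'=0$, where $G$ is the distance to the set of nodes, truncated at $\tau$. Collocation gives $x^2(\tau)=0$, whereas the true value is at least $\tau^2/(4(N+1))$. Lipschitz continuity alone thus gives Gauss collocation order one, and convexity in the state raises the order to two.
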